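\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\def\eps{\varepsilon}
\def\P{\mathsf{P}}
\def\E{\mathsf{E}}
\def\S{\mathcal{S}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Convolution Theorem \\ for Statistical Service Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Ghiassi-Farrokhfal, Liebeherr, and Burchard combines statistical service curves of the nodes on a path into a service curve for the path. It requires integrable bounding functions and a Lipschitz condition in the parameter of the curves, but no independence. We give a short proof of this theorem, in continuous time and with the same constants. The proof applies Markov's inequality to the amount of time that a node spends in violation of its guarantee. This replaces the time discretization, the series estimate, and the strengthened induction hypothesis of the original argument. The proof also shows that all nodes can share one time shift. For $H$ identical nodes, this divides the contribution of the first $H-1$ nodes to the bounding function by $H-1$. An example shows that the resulting bound cannot in general be improved by more than a factor of two.
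\end{abstract}

\section{Introduction}
\label{sec:intro}

Deterministic service guarantees are easy to compose \cite{LeBoudec}, but statistical ones are not. The difficulty is already present for two nodes in series. If the second node meets a service curve $\S_2$ at time $t$, the departures $D_1$ and $D_2$ of the two nodes are related by
\[
D_2(t)\ge \inf_{0\le s\le t}\bigl\{D_1(s)+\S_2(t-s)\bigr\}\,.
\]
One would like to insert the guarantee of the first node for $D_1(s)$. However, a statistical guarantee speaks about a fixed time, while the times that matter in the infimum are random. They may be exactly the times when the first node fails.

Earlier work in continuous time resolves this with a grid of times and a union bound over the grid points. In this way, Burchard, Liebeherr, and Patek \cite[Theorem~4]{BLP} obtained an end-to-end guarantee whose violation bound grows with $t$. Ciucu, Burchard, and Liebeherr \cite{CBL} removed the dependence on $t$ by giving up a small amount of service rate. Ghiassi-Farrokhfal, Liebeherr, and Burchard \cite[Theorem~1]{GLB} extended that result to service curves with a more general dependence on their parameter. This convolution theorem is the main result of \cite{GLB}, and the basis for its analysis of link schedulers. Related arguments use a geometric grid for heavy tails \cite{LBC}, work in slotted time \cite{RF}, or build a guarantee for whole sample paths into the definition of a service curve \cite{Jiang}.

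This paper proves the convolution theorem of \cite{GLB} without a grid. We let a node violate its guarantee at arbitrary times, and only keep track of the total duration of the violations. If this duration is less than $\tau$, then every interval of length $\tau$ contains a time when the guarantee holds. The expected duration is at most the integral that appears in the theorem, so the bounding function can be read off from Markov's inequality.

We retain two ideas from the earlier proofs. The relaxation of the rate is taken from \cite{CBL}. The use of a time shift to reach a point where the guarantee holds, followed by substitution along the path, is taken from \cite{BLP}. Studying the extremes of a process through its sojourn times is a classical method, developed by Berman \cite{Berman}. We are not aware of a previous use of it for composing service curves. Besides shortening the proof, it yields a smaller bounding function, because the time shift can be distributed among the nodes after the sample path is known.

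In Sec.~\ref{sec:calculus}, we set up the model, and state and prove the convolution theorem. That section is self-contained. In Sec.~\ref{sec:shared}, we derive the smaller bounding function, and in Sec.~\ref{sec:tight} we compare it with a lower bound. Sec.~\ref{sec:conclusions} gives brief conclusions.

\section{Network Calculus Framework}
\label{sec:calculus}

We use the continuous-time model of \cite{GLB}. Throughout, $[x]_+=\max\{x,0\}$.

\subsection{Arrivals and Departures}

A flow traverses nodes $1,\dots,H$. Its arrivals to and departures from node $h$ during $[0,t)$ are denoted by $A_h(t)$ and $D_h(t)$. These random functions are nondecreasing and left-continuous, vanish at $t=0$, and satisfy $D_h\le A_h$. The nodes are in series, so that $A_{h+1}=D_h$. We also write $A_{H+1}=D_H$ for the output of the path. No independence is assumed.

\subsection{Service Curves}

The min-plus convolution is given by $f*g(t)=\inf_{0\le s\le t}\{f(s)+g(t-s)\}$. It is associative and commutative. For $a\ge0$, let $\delta_a(t)=0$ if $t\le a$, and $\delta_a(t)=\infty$ otherwise. Then $f*\delta_0=f$ and $\delta_a*\delta_b=\delta_{a+b}$.

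A non-random function $\S(t;\sigma)$ is a \emph{statistical service curve} with \emph{bounding function} $\eps(\sigma)$ for a system with arrivals $A$ and departures $D$ if, for all $t\ge0$ and all values of the parameter $\sigma$,
\begin{equation}
\label{eq:def}
\P\bigl(D(t)<A*\S(t;\sigma)\bigr)\le\eps(\sigma)\,.
\end{equation}
As usual \cite{LeBoudec,BLP}, the service curve of a node is nondecreasing in $t$ and vanishes at $t=0$.\footnote{Both conventions are implicit in \cite{GLB}. Monotonicity is invoked in the proof there, and without $\S(0;\sigma)=0$ the theorem fails at $t=0$. For an example, take $H=2$, $\S_1(t;\sigma)=[1-\sigma]_+$, $\eps_1$ the indicator function of $[0,1)$, $\S_2=\eps_2=0$, $\sigma_1=0$, and $\gamma_1\tau_1>1$.}

We will integrate over time, so we record that $A*[\S-y]_+(u)$ is jointly measurable in $u$, $y$, and the sample path, for fixed $\sigma$. Indeed, the infimum of $A(u-x)+[\S(x)-y]_+$ over $x\in[0,u]$ may be restricted to $x=u$, the rationals, and the countably many jump points of $\S$. Any other $x$ can be approached by rationals from the right, along which the first term is at most $A(u-x)$ and the second term converges. The processes $A$ and $D$ are themselves jointly measurable by left-continuity.

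\subsection{The Convolution Theorem}

\begin{theorem}[\textbf{Network Service Curve} \cite{GLB}]
\label{thm:conv}
Let each node $h=1,\dots,H$ offer a statistical service curve $\S_h(t;\sigma)$ with bounding function $\eps_h(\sigma)$, where $\sigma\ge0$. For $h<H$, suppose that $\eps_h$ is integrable over $[0,\infty)$ and that
\begin{equation}
\label{eq:lip}
\S_h(t;\sigma+y)\ge\bigl[\S_h(t;\sigma)-y\bigr]_+\qquad\text{for all } t,\sigma,y\ge0\,.
\end{equation}
Choose any $\gamma_h>0$ and $\tau_h>0$ for $h<H$, and set $\tau=\sum_{h<H}\tau_h$. Then
\begin{equation}
\label{eq:Snet}
\S_{\rm net}(t;\sigma_1,\dots,\sigma_H)
=\Bigl[\S_1(\,\cdot\,;\sigma_1)*\cdots*\S_H(\,\cdot\,;\sigma_H)*\delta_\tau(t)-\sum_{h<H}\gamma_ht\Bigr]_+
\end{equation}
is a statistical service curve for the path, with bounding function
\begin{equation}
\label{eq:epsnet}
\eps_{\rm net}(\sigma_1,\dots,\sigma_H)
=\eps_H(\sigma_H)+\sum_{h<H}\frac1{\gamma_h\tau_h}\int_{\sigma_h}^\infty\eps_h(y)\,dy\,.
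\end{equation}
\end{theorem}

The statement in \cite{GLB} also asks that $\S_h$ be nonincreasing in $\sigma$, which we will not need. The proof given there establishes, by induction on $H$, an auxiliary service curve in which the parameter of each node depends on the time variables of all later nodes. Its two-node step selects a minimizer, rounds it to a grid, sums violation probabilities over the grid, and compares the series with an integral. In the proof below, the curves $\S_h(\,\cdot\,;\sigma_h)$ stay fixed, no minimizer is selected, and the integral arises directly as a bound on an expected value.

\begin{IEEEproof}
Fix $t$ and $\sigma_1,\dots,\sigma_H$, and write $\S_h$ for $\S_h(\,\cdot\,;\sigma_h)$. Call a time $u\in[0,t]$ \emph{bad} for node $h<H$ if
\[
D_h(u)<\inf_{0\le s\le u}\Bigl\{A_h(s)+\bigl[\S_h(u-s)-\gamma_h(t-u)\bigr]_+\Bigr\}\,,
\]
and let $T_h$ be the Lebesgue measure of the set of these times. By Eqs.~\eqref{eq:def} and~\eqref{eq:lip}, a given $u$ is bad with probability at most $\eps_h(\sigma_h+\gamma_h(t-u))$. Integrating over $u$ gives, by Fubini's theorem,
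\begin{equation}
\label{eq:mean}
\E[T_h]\le\frac1{\gamma_h}\int_{\sigma_h}^\infty\eps_h(y)\,dy\,.
\end{equation}
By Markov's inequality and the guarantee of the last node, with probability at least $1-\eps_{\rm net}$ we have
\begin{equation}
\label{eq:event}
T_h<\tau_h\ \text{ for all } h<H,\qquad\text{and}\qquad D_H(t)\ge A_H*\S_H(t)\,.
\end{equation}

Consider a sample path that satisfies Eq.~\eqref{eq:event}. For $h<H$ and $v\in[0,t]$, there is a time $u\ge0$ in $[v-\tau_h,v]$ that is not bad for node $h$. If $v\ge\tau_h$, this follows from $T_h<\tau_h$, and otherwise we can take $u=0$. We have $A_{h+1}(v)\ge D_h(u)$. For $s\le u$, we also have $\S_h(u-s)\ge\S_h*\delta_{\tau_h}(v-s)$ and $t-u\le t-s$. Hence
\begin{equation}
\label{eq:step}
A_{h+1}(v)\ge\inf_{0\le s\le v}\Bigl\{A_h(s)+\bigl[\S_h*\delta_{\tau_h}(v-s)-\gamma_h(t-s)\bigr]_+\Bigr\}\,.
\end{equation}
With $\gamma_H=\tau_H=0$, this also holds for $h=H$ and $v=t$. Substituting these inequalities into one another yields
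\[
D_H(t)\ge\inf_{0\le s_1\le\dots\le s_{H+1}=t}\Bigl\{A_1(s_1)+\sum_{h=1}^H\bigl[\S_h*\delta_{\tau_h}(s_{h+1}-s_h)-\gamma_h(t-s_h)\bigr]_+\Bigr\}\,.
\]
The increments $s_{h+1}-s_h$ add up to $t-s_1$, and $t-s_h\le t-s_1$. Since $\sum_h[x_h]_+\ge[\sum_hx_h]_+$, the sum is therefore at least $\S_{\rm net}(t-s_1)$. Thus $D_H(t)\ge A_1*\S_{\rm net}(t)$.
\end{IEEEproof}

\section{Sharing the Time Shift}
\label{sec:shared}

The service curve in Eq.~\eqref{eq:Snet} depends on the $\tau_h$ only through their sum. In a proof by discretization, the $\tau_h$ are grid spacings, which are fixed before any probability is estimated. The random variables $T_h$ do not involve the $\tau_h$ at all, and this leads to a stronger result.

\begin{theorem}[\textbf{Shared Time Shift}]
\label{thm:shared}
Under the assumptions of Theorem~\ref{thm:conv}, with $H\ge2$, the service curve in Eq.~\eqref{eq:Snet} also has the bounding function
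\begin{equation}
\label{eq:epsstar}
\eps^*_{\rm net}(\sigma_1,\dots,\sigma_H)
=\eps_H(\sigma_H)+\frac1\tau\sum_{h<H}\frac1{\gamma_h}\int_{\sigma_h}^\infty\eps_h(y)\,dy\,.
\end{equation}
\end{theorem}

In other words, each $\tau_h$ in Eq.~\eqref{eq:epsnet} may be replaced by the total shift $\tau$. For example, suppose that $\eps_h(y)=Me^{-\alpha y}$, $\gamma_h=\gamma$, and $\sigma_h=\sigma$ do not depend on the node. The best choice in Eq.~\eqref{eq:epsnet} is then $\tau_h=\tau/(H-1)$, and the two bounds are
\[
\eps_{\rm net}=M\Bigl(1+\frac{(H-1)^2}{\alpha\gamma\tau}\Bigr)e^{-\alpha\sigma}\,,\qquad
\eps^*_{\rm net}=M\Bigl(1+\frac{H-1}{\alpha\gamma\tau}\Bigr)e^{-\alpha\sigma}\,.
\]

\begin{IEEEproof}
Apply Markov's inequality to $\sum_{h<H}T_h$. By Eq.~\eqref{eq:mean}, with probability at least $1-\eps^*_{\rm net}$ we have $\sum_{h<H}T_h<\tau$ and $D_H(t)\ge A_H*\S_H(t)$. On each such sample path, choose new values $\tau_h>T_h$ with sum $\tau$. They satisfy Eq.~\eqref{eq:event}, which was shown above to imply $D_H(t)\ge A_1*\S_{\rm net}(t)$ on that sample path.
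\end{IEEEproof}

\section{Tightness of the Bounding Function}
\label{sec:tight}

Markov's inequality may seem a crude tool. We next show that, without further assumptions, no other argument can lower Eq.~\eqref{eq:epsstar} by a constant factor larger than two, for any length of the path.

\begin{theorem}[\textbf{Lower Bound}]
\label{thm:tight}
Let $H\ge2$, $\gamma,\tau>0$, and $c<1/2$. There are a path of $H$ nodes that satisfies the assumptions of Theorem~\ref{thm:conv} with $\eps_H=0$, and a time $t$, such that for $\gamma_1=\dots=\gamma_{H-1}=\gamma$ and $\sigma_1=\dots=\sigma_H=0$,
\[
\P\bigl(D_H(t)<A_1*\S_{\rm net}(t)\bigr)>c\,\eps^*_{\rm net}\,.
\]
\end{theorem}

In the scenario below, the first $H-1$ nodes stall one after the other, and the last node never makes up for the lost time.

\begin{IEEEproof}
Fix $p\in(0,1)$ and $L>0$, and set
\[
n=H-1\,,\qquad a=2\tau/n\,,\qquad t=L+2\tau\,,\qquad C=n\gamma(L+3\tau)/\tau\,.
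\]
Let $R(x)=Cx$ and $A_1=R$. Give every node the curve $\S_h(x;y)=[Cx-y]_+=R*\delta_{y/C}(x)$, which satisfies Eq.~\eqref{eq:lip}. With probability $1-p$, let $D_h=R$ for all $h$, so that no guarantee is violated. Otherwise, draw $\xi$ uniformly from $[0,L]$, and let
\[
F_k(u)=Cu-C\min\bigl\{[u-\xi]_+,\,ka\bigr\}\,,\qquad k=0,\dots,n\,,
\]
be a flow of rate $C$ that pauses at time $\xi$ for a duration $ka$. Set $D_H=F_n$ and, for $h<H$,
\[
D_h(u)=\begin{cases}
C\xi\,, & \xi+(h-1)a<u\le\xi+ha\,,\\
F_{h-1}(u)\,, & \text{otherwise}\,.
\end{cases}
\]
These functions are nondecreasing and left-continuous. Since $F_h\le D_h\le F_{h-1}$ for $h<H$, departures never exceed arrivals.

From $f*R(u)=Cu-\sup_{0\le s\le u}\{Cs-f(s)\}$ we obtain $A_h*R=F_{h-1}$ for $h=1,\dots,H$, and hence
\[
A_h*\S_h(u;y)=F_{h-1}\bigl([u-y/C]_+\bigr)\,.
\]
The last node therefore always meets its guarantee. A node $h<H$ violates it at time $u$ only if $u-ha\le\xi<u-(h-1)a-y/C$. We may thus take $\eps_h(y)=(p/L)[a-y/C]_+$, which gives
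\[
\eps^*_{\rm net}=\frac n{\gamma\tau}\cdot\frac{pCa^2}{2L}=2p\Bigl(1+\frac{3\tau}L\Bigr)\,.
\]
On the other hand, $\S_{\rm net}(x)\ge C(x-\tau)-n\gamma x$ and $C\tau>n\gamma t$. Whenever the nodes stall, it follows that
\[
A_1*\S_{\rm net}(t)\ge C(t-\tau)-n\gamma t>C(t-2\tau)=D_H(t)\,.
\]
This has probability $p$, which exceeds $c\,\eps^*_{\rm net}$ once $L$ is large enough.
\end{IEEEproof}

\section{Conclusions}
\label{sec:conclusions}

The convolution theorem of \cite{GLB} follows from one estimate, the bound in Eq.~\eqref{eq:mean} on the expected time that a node spends in violation of a relaxed guarantee. What matters for the path is how long the violations last, and there is no need to control them at prescribed points in time. Since durations add up along the path, a single time shift serves all nodes. In the generality of the theorem, the resulting bounding function is optimal up to a factor of two.

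\end{document}
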